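\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage[letterpaper,margin=3.2cm]{geometry}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\sfG}{\mathsf{G}}
\newcommand{\sfN}{\mathsf{N}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\loc}{\mathrm{loc}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title[A short proof of delocalization of bias]{A short proof of delocalization of bias in unadjusted Hamiltonian Monte Carlo and underdamped Langevin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Unadjusted Hamiltonian Monte Carlo and underdamped Langevin samplers do not in general preserve their target. Chen, Cheng, Niles-Weed and Weare showed that their bias is delocalized: for strongly log-concave targets on $\bR^d$ with weak or sparse interactions, it is at most of the order of the step size in an $\ell^\infty$ Wasserstein distance, up to powers of $\log d$. We give a short, self-contained proof of these theorems. Once an isotropic quadratic is split off from the potential, both integrators propagate errors by averaging with nonnegative scalar weights. They are therefore stable in every norm in which a gradient descent step contracts. The $\ell^\infty$ norm has this property under weak interactions, and a discounted maximum of local Euclidean norms has it under sparse interactions. The argument also weakens the hypotheses, and it reduces the dimension dependence in the sparse case to $\sqrt{\log(2d)}$.
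\end{abstract}
\maketitle

\section{Introduction}

Hamiltonian Monte Carlo (HMC) and underdamped Langevin (UL) sample a distribution $\pi\propto\exp(-V)$ on $\bR^d$ by attaching a momentum $p$ to the position $q$. Both are built on Hamilton's equations
\begin{equation}\label{eq-hamilton}
\dot q=p\,,\qquad \dot p=-\nabla V(q)\,,
\end{equation}
whose flow conserves volume and energy and hence preserves $\pi\otimes\cN(0,I)$. HMC redraws the momentum at regular intervals, whereas UL subjects it to noise and to a friction $\gamma>0$.

One formula covers both discretizations that we study. Given a step size $h>0$, a parameter $\eta\in[0,1]$ and independent vectors $\xi_k\sim\cN(0,I)$, put $c=\frac{(1+\eta)h}{2}$ and $\sigma=\sqrt{1-\eta^2}$, and iterate
\begin{equation}\label{eq-scheme}
\begin{aligned}
q_{k+1}&=q_k+c\big(p_k-\tfrac h2\nabla V(q_k)\big)+\tfrac{h\sigma}{2}\xi_k\,,\\
p_{k+1}&=\eta\big(p_k-\tfrac h2\nabla V(q_k)\big)+\sigma\xi_k-\tfrac h2\nabla V(q_{k+1})\,.
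\end{aligned}
\end{equation}
\emph{Unadjusted UL} is the chain $(q_k,p_k)$ with $\eta=e^{-\gamma h}$, known as the BAOAB scheme \cite{LM}. We also allow $\eta=0$, which gives the Leimkuhler--Matthews integrator. For $\eta=1$ the noise vanishes and \eqref{eq-scheme} is the leap-frog scheme. One outer loop of \emph{unadjusted HMC} starts from $q_0=X_N$ with a fresh $p_0\sim\cN(0,I)$, takes $m\geq1$ leap-frog steps, and returns $X_{N+1}=q_m$.

\subsection{Motivation}
Let $\pi_h$ be the law of the position when either chain is stationary. Already for product measures, $W_2(\pi_h,\pi)$ can grow like $\sqrt d$ while every coordinate stays accurate. A distance that sees this difference, introduced in \cite{CCNW1}, is
\[
W_{2,\ell^\infty}(\mu,\nu)=\inf_{X\sim\mu,\;Y\sim\nu}\big(\bE|X-Y|_{\ell^\infty}^2\big)^{1/2}.
\]
The marginals of $\mu$ and $\nu$ on any $K$ coordinates are within $\sqrt K\,W_{2,\ell^\infty}(\mu,\nu)$ of each other in $W_2$. The bias is called \emph{delocalized} when $W_{2,\ell^\infty}(\pi_h,\pi)$ depends on $d$ only through logarithms.

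Chen, Cheng, Niles-Weed and Weare \cite{CCNW2} proved delocalization for HMC and UL under weak or sparse interactions. They expand the propagators as polynomials in noncommuting Hessians and estimate the coefficients. They then combine these estimates with Euclidean contraction theorems for the two integrators, a weighted phase-space norm, and error bounds over blocks of steps. Our purpose is to prove the same theorems without these ingredients.

\subsection{Literature review}
HMC goes back to \cite{DKPR}; see \cite{Neal} for an introduction. For strongly convex potentials, Euclidean contraction is proved in \cite{CV} for exact HMC, in \cite{BS} for its leap-frog version, and in \cite{LPW} for BAOAB.

Delocalization of bias was discovered for the overdamped Langevin algorithm in \cite{CCNW1}. Lacker and Zhou \cite{LZ} obtained entropy bounds for its marginals without logarithmic factors and introduced the weak interaction setting. Cui, Liu and Tong \cite{CLT} compare marginals of graphical models by Stein's method, and Chen, Pedrotti and Whalley \cite{CPW} bound the overdamped bias in a rotation-invariant distance. For HMC and UL, the proof in \cite{CCNW2} is the only earlier one we know of.

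Several of our ingredients are borrowed. The couplings are those used in \cite{CCNW2}, and the exact reference process for BAOAB comes from Leimkuhler, Paulin and Whalley \cite{LPW}. Eliminating the momentum is classical for leap-frog; for BAOAB it is done in \cite[Section~3]{CCNW2} and, with the noise retained, in \cite{BR}. The trigonometric weights in our HMC estimate are the Chebyshev propagators that \cite{CCNW2} computes for Gaussian targets. The auxiliary variable in our UL estimate is a discrete relative of the changes of variables in \cite{CCBJ,DR}. Lemma~\ref{lem-weak} is the one-step contraction of \cite[Section~1.2]{LZ}, attributed there to Yifan Chen. Finally, we use three old devices: adding a linear term to both sides of an equation and inverting an operator with a positive Green's function \cite{Sat}, weighting exponentially in the distance \cite{CT}, and changing the norm to turn eventual contraction into one-step contraction \cite{RS}.

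\subsection{Main results}
We work in the setting of \cite{CCNW2}.

\begin{assumption}\label{ass-convex}
The potential $V$ is $C^2$, and there are constants $0<\alpha\leq\beta$ with $\alpha I\preceq\nabla^2V\preceq\beta I$ everywhere. We write $\kappa=\beta/\alpha$.
\end{assumption}

The step size is restricted by
\begin{equation}\label{eq-step}
mh\leq\sqrt{2/\beta}\quad\text{for HMC},\qquad\qquad h\leq\frac{1-\eta}{2\sqrt\beta}\quad\text{for UL}.
\end{equation}
Existence and uniqueness of the invariant law are proved along the way. The first structural condition limits the strength of the interactions.

\begin{assumption}[weak interactions]\label{ass-weak}
There is $C^{(O)}\in[0,1)$ such that $\sum_{j\neq i}|\partial_{ij}V(x)|\leq C^{(O)}\alpha$ for all $i$ and $x$.
\end{assumption}

\begin{theorem}[weak interactions]\label{thm-weak}
Under Assumptions~\ref{ass-convex} and~\ref{ass-weak} and condition \eqref{eq-step}, unadjusted HMC and unadjusted UL both satisfy
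\[
W_{2,\ell^\infty}(\pi_h,\pi)\leq\frac{4\kappa}{1-C^{(O)}}\,h\sqrt{\log(2d)}\,.
\]
\end{theorem}

The second condition limits their range. Fix an undirected graph on $\{1,\dots,d\}$. For an integer $r\geq0$, let $\sfN_r(i)$ be the set of nodes within distance $r$ of $i$, including $i$ itself, and let $s_r=\max_i|\sfN_{2r}(i)|$.

\begin{assumption}[sparse interactions]\label{ass-sparse}
We have $V=\sum_{i=1}^dV_i$, where $V_i$ is a function of the coordinates in $\sfN_1(i)$. There are $C\geq1$ and $n>0$ such that $s_r\leq C(r+1)^n$ for all $r$.
\end{assumption}

\begin{theorem}[sparse interactions]\label{thm-sparse}
Under Assumptions~\ref{ass-convex} and~\ref{ass-sparse} and condition \eqref{eq-step}, unadjusted HMC and unadjusted UL both satisfy
\[
W_{2,\ell^\infty}(\pi_h,\pi)\leq8\sqrt C\,\kappa\,\big(1+\kappa\min\{n,\log d\}\big)^{n/2}\,h\sqrt{\log(2d)}\,.
\]
\end{theorem}

These statements contain the two main results of \cite{CCNW2}, Theorems~1.4 and~1.6. The UL step-size condition there is the same as ours, and the HMC condition is $mh=1/\sqrt{20\beta}$. The weak interaction bound there is $O(\kappa h\sqrt{\log(2d)})$, with $C^{(O)}=1/50$ for HMC and $C^{(O)}=1/20$ for UL. The sparse bound there is
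\[
h\sqrt{\log(2d)}\,\big(O(\kappa\log(2d))\big)^{n/2+1},
\]
which follows from Theorem~\ref{thm-sparse} because $1+\kappa\log d\leq\kappa\log_2(2d)$. Taking $n$ in the minimum instead removes the factor $(\log(2d))^{n/2+1}$.

The proof is short because the integrator and the interaction structure are treated separately. The estimates for the integrators hold in any normed space, and the structure of $V$ serves only to choose the norm. No result from the papers cited above is assumed.

\subsection{Organization of this paper}
Section~\ref{sec-sketch} states a bias bound in a general norm and sets up the couplings. Section~\ref{sec-framework} gives the recurrence for the error, Section~\ref{sec-bounds} bounds its solutions and chooses the norms, and Section~\ref{sec-error} treats the discretization error. Section~\ref{sec-conclusion} concludes. The proofs are collected in Appendices~\ref{app-recurrence}--\ref{app-bias}.

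\subsection{Notation}
We write $x_S$ for the restriction of $x\in\bR^d$ to a set $S$ of coordinates, and $\xi$ for a standard Gaussian vector in $\bR^d$. For a norm $\|\cdot\|$ on $\bR^d$ and a random vector $X$, we put $\|X\|_{L^2}=(\bE\|X\|^2)^{1/2}$. The infimum of $\|X-Y\|_{L^2}$ over couplings of $\mu$ and $\nu$ is denoted by $W_{2,\|\cdot\|}(\mu,\nu)$.

\section{Sketch of Techniques}\label{sec-sketch}

\subsection{Wasserstein bias}
Consider the gradient descent step
\[
\sfG(x)=x-\beta^{-1}\nabla V(x)\,.
\]
Suppose that a norm $\|\cdot\|$ on $\bR^d$ and a number $\delta\in(0,1]$ satisfy
\begin{equation}\label{eq-contract}
\|\sfG(x)-\sfG(y)\|\leq(1-\delta)\|x-y\|\qquad\text{for all }x,y\in\bR^d.
\end{equation}
Both theorems follow from the next statement by a choice of norm.

\begin{proposition}[bias in a general norm]\label{prop-bias}
Let Assumption~\ref{ass-convex}, \eqref{eq-step} and \eqref{eq-contract} hold. Then unadjusted HMC and unadjusted UL each have a unique invariant law, and
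\[
W_{2,\|\cdot\|}(\pi_h,\pi)\leq\frac{2h}{\delta}\,\|\xi\|_{L^2}\,.
\]
\end{proposition}

We compare \eqref{eq-scheme} with a \emph{reference path} $(y(t),v(t))_{t\geq0}$ that uses the same $\eta$ and the same $\xi_k$. It solves \eqref{eq-hamilton} exactly, except that at each time $(k+\frac12)h$ the momentum jumps from $v$ to $\eta v+\sigma\xi_k$. Its initial state has law $\pi\otimes\cN(0,I)$ and is independent of the $\xi_k$. The flow and the jumps both preserve this law, so
\begin{equation}\label{eq-stationary}
(y(t),v(t))\sim\pi\otimes\cN(0,I)\qquad\text{for every }t\geq0\,.
\end{equation}
We write $y_k=y(kh)$ and $\Delta_k=q_k-y_k$.

\subsection{HMC}\label{sec-hmc}
Here $\eta=1$ and there are no jumps. Let $Y_0\sim\pi$. In the outer loop that starts from $X_N$, we start the reference path from $y(0)=Y_N$ with the same fresh momentum $v(0)=p_0$, and set $Y_{N+1}=y_m$. By \eqref{eq-stationary} and induction, $Y_N\sim\pi$ for all $N$.

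The mechanism is easiest to see in continuous time. The difference $\Delta=q-y$ of two solutions of \eqref{eq-hamilton} satisfies $\ddot\Delta+\beta\Delta=\beta g$ with $g=\sfG(q)-\sfG(y)$. If $\dot\Delta(0)=0$, then
\[
\Delta(t)=\cos(\sqrt\beta\,t)\,\Delta(0)+\int_0^t\sqrt\beta\,\sin\big(\sqrt\beta\,(t-s)\big)\,g(s)\,\rd s\,.
\]
For $\sqrt\beta\,t\leq\pi/2$ this is a convex combination of $\Delta(0)$ and the $g(s)$. Since $\|g\|\leq(1-\delta)\|\Delta\|$, the triangle inequality gives contraction.

\subsection{UL}\label{sec-ul}
Here a single reference path runs alongside the chain for all time. Friction changes the equation above to $\ddot\Delta+\gamma\dot\Delta+\beta\Delta=\beta g$. When $\gamma\geq2\sqrt\beta$, the characteristic roots are real and the Green's function is nonnegative at all times, so the same reasoning applies. These continuous-time remarks are only motivation; we now give their exact discrete counterparts.

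\section{A Scalar Framework for Propagator Analysis}\label{sec-framework}

With the momentum eliminated, the scheme and the reference path obey the same recurrence. The only difference is that the reference path sees a time average of the force.

\begin{proposition}\label{prop-recurrence}
For every $\eta\in[0,1]$, the positions in \eqref{eq-scheme} satisfy
\begin{equation}\label{eq-positions}
\begin{aligned}
q_1&=q_0+cp_0+\tfrac{h\sigma}{2}\xi_0-\tfrac{ch}{2}F_0\,,\\
q_{k+1}&=(1+\eta)q_k-\eta q_{k-1}+\tfrac{h\sigma}{2}(\xi_{k-1}+\xi_k)-chF_k\,,\qquad k\geq1\,,
\end{aligned}
\end{equation}
with $F_k=\nabla V(q_k)$. The same equations hold with $y_k$, $v(0)$ and
\[
\bar F_k=\int\nabla V(y(t))\,\mu_k(\rd t)
\]
in place of $q_k$, $p_0$ and $F_k$, where $\mu_k$ is a deterministic probability measure on $\{t\geq0:|t-kh|\leq h\}$.
\end{proposition}

Define
\begin{equation}\label{eq-g}
\lambda=ch\beta\,,\qquad e_k=\beta^{-1}\big(\bar F_k-\nabla V(y_k)\big)\,,\qquad g_k=\sfG(q_k)-\sfG(y_k)+e_k\,.
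\end{equation}
Then $F_k-\bar F_k=\beta(\Delta_k-g_k)$. Subtracting the two versions of \eqref{eq-positions} cancels the noise and leaves
\begin{equation}\label{eq-rec}
\Delta_{k+1}=(1+\eta-\lambda)\Delta_k-\eta\Delta_{k-1}+\lambda g_k\,,\qquad k\geq1\,.
\end{equation}
If the initial momenta agree, as they do for HMC, then also
\begin{equation}\label{eq-first}
\Delta_1=\big(1-\tfrac\lambda2\big)\Delta_0+\tfrac\lambda2g_0\,.
\end{equation}
All coefficients here are scalars. The difference of two copies of the scheme driven by the same noise satisfies the same equations with $e_k=0$.

\section{Bounds for Propagators}\label{sec-bounds}

\subsection{Bounds in an arbitrary norm}
In this subsection $\Delta_k$ and $g_k$ are elements of any normed space, subject to
\begin{equation}\label{eq-forcing}
\|g_k\|\leq(1-\delta)\|\Delta_k\|+\delta R
\end{equation}
for some $\delta\in(0,1]$ and $R\geq0$. For both algorithms, the excess of the error over $R$ decays geometrically.

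\begin{proposition}[HMC]\label{prop-hmc}
Let $\eta=1$ and $mh\leq\sqrt{2/\beta}$. Assume \eqref{eq-first}, and assume \eqref{eq-rec} and \eqref{eq-forcing} for $k<m$. There is $\tau\in(0,1]$, depending only on $m$ and $\lambda$, such that for every $D\geq0$,
\[
\|\Delta_0\|\leq R+D\quad\Longrightarrow\quad\|\Delta_m\|\leq R+(1-\tau\delta)D\,.
\]
\end{proposition}

\begin{proposition}[UL]\label{prop-ul}
Let $h\leq\frac{1-\eta}{2\sqrt\beta}$, and assume \eqref{eq-rec} and \eqref{eq-forcing} for $k\geq1$. Then $0<\lambda\leq\frac14$ and
\[
\|\Delta_k\|\leq R+(1-\lambda\delta)^{k-1}\,\frac{\|\Delta_0\|+\|\Delta_1\|}{\lambda}\,,\qquad k\geq1\,.
\]
\end{proposition}

\subsection{The norm under weak interactions}
Diagonal dominance lets us use $\ell^\infty$ itself.

\begin{lemma}\label{lem-weak}
Under Assumptions~\ref{ass-convex} and~\ref{ass-weak}, the $\ell^\infty$ norm satisfies \eqref{eq-contract} with $\delta=(1-C^{(O)})/\kappa$.
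\end{lemma}

\subsection{The norm under sparse interactions}
Now $\sfG$ need not contract in $\ell^\infty$. It does contract in $\ell^2$, and its values on a ball of the graph depend only on a slightly larger ball. We spend half of the $\ell^2$ contraction on enlarging the ball, by setting
\[
\|x\|_{\loc}=\max_{1\leq i\leq d}\ \max_{r=0,1,2,\dots}\ \rho^r\,\big|x_{\sfN_{2r}(i)}\big|_{\ell^2}\,,\qquad\rho=1-\frac1{2\kappa}\,.
\]

\begin{lemma}\label{lem-sparse}
Under Assumptions~\ref{ass-convex} and~\ref{ass-sparse}, the norm $\|\cdot\|_{\loc}$ satisfies \eqref{eq-contract} with $\delta=1/(2\kappa)$, and
\[
|x|_{\ell^\infty}\leq\|x\|_{\loc}\leq\Lambda|x|_{\ell^\infty}\,,\qquad\Lambda=\sqrt C\,\big(1+\kappa\min\{n,\log d\}\big)^{n/2}.
\]
\end{lemma}

\section{Discretization Error and Sampling Bias}\label{sec-error}

The entire discretization error sits in the term $e_k$ of \eqref{eq-g}. It is controlled by the distance that the reference path travels in time $h$, so one estimate serves both algorithms and every friction.

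\begin{proposition}\label{prop-error}
Under Assumption~\ref{ass-convex} and \eqref{eq-contract}, we have $\|e_k\|_{L^2}\leq2h\|\xi\|_{L^2}$ for all $k\geq0$ and all $\eta\in[0,1]$.
\end{proposition}

Thus \eqref{eq-forcing} holds in the norm $\|\cdot\|_{L^2}$ with $R=2h\|\xi\|_{L^2}/\delta$, which is the bound claimed in Proposition~\ref{prop-bias}. Appendix~\ref{app-bias} completes the argument and deduces the two theorems.

\section{Conclusions and Discussions}\label{sec-conclusion}

Under \eqref{eq-step}, a bias bound for HMC or UL follows from a deterministic fact about gradient descent. To treat another class of potentials, it is enough to find a norm that dominates $\ell^\infty$, makes $\sfG$ a contraction, and is small on a standard Gaussian vector.

The method depends on the positivity of the scalar weights, which fails for long integration times and for low friction. We have aimed only at the stationary bias, and have not optimized the decay rate in Proposition~\ref{prop-ul} or the power of $\kappa$ in Theorem~\ref{thm-sparse}.

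\appendix

\section{Derivation of the Recurrence}\label{app-recurrence}

\begin{proof}[Proof of Proposition~\ref{prop-recurrence}]
Suppose that for all $k\geq0$ and some vectors $F_k^+$, $F_{k+1}^-$,
\begin{align}
q_{k+1}-q_k&=cp_k+\tfrac{h\sigma}{2}\xi_k-\tfrac{ch}{2}F_k^+\,,\label{eq-forward}\\
\eta(q_{k+1}-q_k)&=cp_{k+1}-\tfrac{h\sigma}{2}\xi_k+\tfrac{ch}{2}F_{k+1}^-\,.\label{eq-backward}
\end{align}
Then the first line of \eqref{eq-positions} holds with $F_0=F_0^+$. Subtracting \eqref{eq-backward} at index $k-1$ from \eqref{eq-forward} at index $k$ gives the second line with $F_k=\frac12(F_k^++F_k^-)$. So it suffices to check these two identities.

\smallskip
\noindent\textbf{The scheme.} The first line of \eqref{eq-scheme} is \eqref{eq-forward} with $F_k^+=\nabla V(q_k)$. Multiply it by $\eta$ and eliminate $\eta(p_k-\frac h2\nabla V(q_k))$ using the second line. Since $\frac{\eta h}{2}-c=-\frac h2$, the result is \eqref{eq-backward} with $F_{k+1}^-=\nabla V(q_{k+1})$.

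\smallskip
\noindent\textbf{The reference path.} By a time shift we may take $k=0$. With $f(s)=\nabla V(y(s))$,
\[
v(t)=\begin{cases}
v(0)-\int_0^tf\,,&0\leq t<h/2\,,\\[2pt]
\eta v(0)+\sigma\xi_0-\eta\int_0^{h/2}f-\int_{h/2}^tf\,,&h/2\leq t\leq h\,.
\end{cases}
\]
Integrating over $[0,h]$ gives the first identity below. Multiplying it by $\eta$ and eliminating $\eta v(0)$ with the formula for $v(h)$ gives the second:
\begin{align*}
y_1-y_0&=cv(0)+\tfrac{h\sigma}{2}\xi_0-\int_0^hw^+f\,,&
w^+(s)&=\begin{cases}c-s\,,&s<h/2\,,\\ h-s\,,&s\geq h/2\,,\end{cases}\\
\eta(y_1-y_0)&=cv(h)-\tfrac{h\sigma}{2}\xi_0+\int_0^hw^-f\,,&
w^-(s)&=\begin{cases}\eta s\,,&s<h/2\,,\\ c-\eta(h-s)\,,&s\geq h/2\,.\end{cases}
\end{align*}
Both weights are nonnegative because $c\geq h/2$, and each has integral $ch/2$. Hence the reference path satisfies \eqref{eq-forward} and \eqref{eq-backward}, where $F_k^+$ and $F_{k+1}^-$ are averages of $f$ over $[kh,(k+1)h]$ with deterministic weights.
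\end{proof}

\section{Proofs of the Propagator Bounds}\label{app-bounds}

We use \eqref{eq-forcing} in the following form: if $\|\Delta_k\|\leq R+D$, then $\|g_k\|\leq R+(1-\delta)D$.

\begin{proof}[Proof of Proposition~\ref{prop-hmc}]
Here $\lambda=h^2\beta\leq2/m^2$. Let $\theta=2\arcsin(\sqrt\lambda/2)$, so that $\cos\theta=1-\lambda/2$. Convexity of $\arcsin$ on $[0,1]$ gives $0<m\theta\leq2\arcsin(1/\sqrt2)=\pi/2$. The sequences $\cos(k\theta)$ and $\sin(k\theta)$ solve \eqref{eq-rec} with $g=0$, so the solution of \eqref{eq-rec}--\eqref{eq-first} is
\[
\Delta_k=\cos(k\theta)\,\Delta_0+\frac{\lambda}{\sin\theta}\Big(\frac{\sin(k\theta)}{2}\,g_0+\sum_{j=1}^{k-1}\sin\big((k-j)\theta\big)\,g_j\Big)\,,\qquad1\leq k\leq m\,.
\]
All the coefficients are nonnegative. They sum to $1$, because the constant scalar sequences $\Delta\equiv g\equiv1$ solve \eqref{eq-rec}--\eqref{eq-first}. Therefore, if $\|\Delta_j\|\leq R+D$ for all $j<k$, then
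\[
\|\Delta_k\|\leq\cos(k\theta)(R+D)+\big(1-\cos(k\theta)\big)\big(R+(1-\delta)D\big)\leq R+D\,.
\]
By induction this holds for all $1\leq k\leq m$. At $k=m$ the first inequality is the claim, with $\tau=1-\cos(m\theta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-ul}]
Here $\eta<1$ and $0<\lambda\leq h^2\beta\leq(1-\eta)^2/4$. The characteristic polynomial of \eqref{eq-rec} is $\chi(t)=(t-1)(t-\eta)+\lambda t$, and
\[
\chi(\eta)\geq0\,,\qquad\chi\big(\tfrac{1+\eta}{2}\big)<-\tfrac{(1-\eta)^2}{4}+\lambda\leq0\,,\qquad\chi(1)=\lambda>0\,.
\]
So its roots $a,b$ lie in $[0,1)$, and $(1-a)(1-b)=\lambda$. With $Z_k=(\Delta_k-a\Delta_{k-1})/(1-a)$, the recurrence factors into two convex combinations:
\[
Z_{k+1}=bZ_k+(1-b)g_k\,,\qquad\Delta_{k+1}=a\Delta_k+(1-a)Z_{k+1}\,.
\]
If $\|\Delta_k\|$ and $\|Z_k\|$ are at most $R+D$ for some $D\geq0$, these give in turn
\[
\|Z_{k+1}\|\leq R+D-(1-b)\delta D\,,\qquad\|\Delta_{k+1}\|\leq R+D-(1-a)(1-b)\delta D\,.
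\]
Both bounds are at most $R+(1-\lambda\delta)D$. Since $\lambda\leq1-a\leq1$, the induction can start at $k=1$ with $D=(\|\Delta_0\|+\|\Delta_1\|)/\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-weak}]
The Jacobian $I-\beta^{-1}\nabla^2V$ of $\sfG$ has diagonal entries in $[0,1-1/\kappa]$. In each row, the absolute values of the other entries sum to at most $C^{(O)}/\kappa$. Its $\ell^\infty$ operator norm is therefore at most $1-(1-C^{(O)})/\kappa$ everywhere.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-sparse}]
The Jacobian of $\sfG$ is symmetric with eigenvalues in $[0,1-1/\kappa]$, and $1-1/\kappa\leq\rho^2$. So $\sfG$ is $\rho^2$-Lipschitz in $\ell^2$. By Assumption~\ref{ass-sparse}, the $j$th coordinate of $\sfG(x)$ depends only on $x_{\sfN_2(j)}$. Fix $i$ and $r$, and put $S=\sfN_{2r}(i)$ and $S'=\sfN_{2r+2}(i)$. Let $z$ agree with $y$ on $S'$ and with $x$ elsewhere. Then $\sfG(z)_S=\sfG(y)_S$, and so
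\[
\rho^r\big|(\sfG(x)-\sfG(y))_S\big|_{\ell^2}\leq\rho^r|\sfG(x)-\sfG(z)|_{\ell^2}\leq\rho^{r+2}\big|(x-y)_{S'}\big|_{\ell^2}\leq\rho\,\|x-y\|_{\loc}\,.
\]
Maximizing over $i$ and $r$ proves \eqref{eq-contract}.

The terms with $r=0$ give $|x|_{\ell^\infty}\leq\|x\|_{\loc}$. For the upper bound it suffices to show that $\rho^{2r}s_r\leq\Lambda^2$ for all $r$. We have
\[
\rho^{2r}s_r\leq e^{-r/\kappa}\min\{d,\,C(r+1)^n\}\,.
\]
The right side is at most $1$ if $r\geq\kappa\log d$, and at most $C(1+\kappa\log d)^n$ otherwise. It is also at most $C(1+\kappa n)^n$, because $t\mapsto e^{-t/\kappa}(t+1)^n$ decreases for real $t\geq\kappa n$.
\end{proof}

\section{Discretization Error and Sampling Bias Bounds}\label{app-bias}

\begin{proof}[Proof of Proposition~\ref{prop-error}]
By \eqref{eq-contract}, the map $\beta^{-1}\nabla V=\mathrm{id}-\sfG$ is $2$-Lipschitz in $\|\cdot\|$. Moreover $y(t)-y_k=\int_{kh}^tv(s)\,\rd s$, and $\|v(s)\|_{L^2}=\|\xi\|_{L^2}$ by \eqref{eq-stationary}. Minkowski's inequality now gives
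\[
\|e_k\|_{L^2}\leq2\int\|y(t)-y_k\|_{L^2}\,\mu_k(\rd t)\leq2h\|\xi\|_{L^2}\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-bias}]
\noindent\textbf{Invariant law.} Run two copies of the chain with the same noise. Then $e_k=0$, so Proposition~\ref{prop-hmc} or~\ref{prop-ul} applies pathwise with $R=0$. For UL, the first line of \eqref{eq-scheme} bounds $\|\Delta_1\|$ by a constant times the initial phase-space distance. The same line bounds the momentum difference at step $k$ by a constant times $\|\Delta_k\|+\|\Delta_{k+1}\|$. As all norms on $\bR^d$ are equivalent, for either algorithm there is a fixed number of transitions after which the Euclidean distance between the two states has at least halved, whatever the noise.

A transition is Lipschitz jointly in the state and the noise, so it preserves finite second moments. Thus a power of the transition kernel is a strict contraction of the complete space of laws with finite second moment under $W_2$. Banach's fixed point theorem gives an invariant law for the kernel in this space. There is no other invariant law, since any copy of the chain approaches a stationary copy pathwise.

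\smallskip
\noindent\textbf{Bias.} Start the chain from its invariant law and couple it as in Section~\ref{sec-hmc} or~\ref{sec-ul}, with initial states independent of the noise. All the $\Delta_k$ are square integrable. By \eqref{eq-contract}, \eqref{eq-g} and Proposition~\ref{prop-error},
\[
\|g_k\|_{L^2}\leq(1-\delta)\|\Delta_k\|_{L^2}+\delta R\,,\qquad R=2h\|\xi\|_{L^2}/\delta\,.
\]
So Propositions~\ref{prop-hmc} and~\ref{prop-ul} apply in the space of random vectors with norm $\|\cdot\|_{L^2}$. For HMC, applying the former in each outer loop yields
\[
\|X_N-Y_N\|_{L^2}\leq R+(1-\tau\delta)^N\|X_0-Y_0\|_{L^2}\,.
\]
For UL, the latter yields $\limsup_{k\to\infty}\|q_k-y_k\|_{L^2}\leq R$. Each pair $(X_N,Y_N)$, respectively $(q_k,y_k)$, is a coupling of $\pi_h$ and $\pi$. Letting the index tend to infinity gives $W_{2,\|\cdot\|}(\pi_h,\pi)\leq R$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm-weak} and~\ref{thm-sparse}]
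By Jensen's inequality,
\[
\exp\big(\tfrac14\bE|\xi|_{\ell^\infty}^2\big)\leq\sum_{i=1}^d\bE\exp\big(\tfrac14(\xi^{(i)})^2\big)=\sqrt2\,d\,,
\]
where the $\xi^{(i)}$ are the coordinates of $\xi$. Hence $(\bE|\xi|_{\ell^\infty}^2)^{1/2}\leq2\sqrt{\log(2d)}$. Proposition~\ref{prop-bias} with the $\ell^\infty$ norm and the $\delta$ of Lemma~\ref{lem-weak} now gives Theorem~\ref{thm-weak}. With the norm and the $\delta$ of Lemma~\ref{lem-sparse}, it gives
\[
W_{2,\ell^\infty}(\pi_h,\pi)\leq W_{2,\|\cdot\|_{\loc}}(\pi_h,\pi)\leq4\kappa h\cdot2\Lambda\sqrt{\log(2d)}\,,
\]
which is Theorem~\ref{thm-sparse}.
\end{proof}

\end{document}
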